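\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cI}{\mathcal{I}}

\title{A Private Occam's Razor for Learning Quantum Channels in the PAC Model and for Approximate State Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chung and Lin showed that a finite class $C$ of quantum channels can be PAC learned to trace distance $\eps$ from $O(\log^4|C|/\eps^2)$ samples, in any dimension. Recent results on shadow tomography reduce this to $O(\log^2|C|/\eps^2)$. We give a proper learner that is also $\alpha$-differentially private and, at constant confidence, uses
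\[
O\left(\frac{\log|C|}{\eps^2}+\frac{\log|C|}{\alpha\eps}+\frac{\log^2|C|}{\eps}\right)
\]
samples. Privacy is pure and holds for all data, including entangled data. The target need not belong to $C$.

The first two terms are necessary even for classical distributions. Hence the bound is optimal whenever $\min\{\alpha,\eps\}\le1/\log|C|$. Even with privacy ignored, it improves the best dimension-free bound by a factor of order $\min\{\log|C|,1/\eps\}$. It also implies that a representation dimension characterizes which classes of channels, finite or infinite, can be learned privately. The main tool is an explicit exponential mechanism for scores that do not commute.
\end{abstract}

\section{Introduction}

Valiant's probably approximately correct (PAC) model~\cite{Val} asks how many random examples are needed to approximate an unknown member of a known concept class $C$. The first general answer is Occam's razor~\cite{BEHW}: a number proportional to $\log|C|$ is enough. This remains true when the labels are noisy and when the target lies outside the class. It even remains true when the learner must be \emph{$\alpha$-differentially private}~\cite{DMNS}, meaning that replacing one example changes the probability of any output by a factor of at most $e^\alpha$. For Boolean functions~\cite{KLNRS} and for probability distributions~\cite{BKSW}, private learning to error $\eps$ takes
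\begin{equation}\label{eq:classical}
O\left(\frac{\log|C|}{\eps^2}+\frac{\log|C|}{\alpha\eps}\right)
\end{equation}
examples.

Chung and Lin~\cite{CL} extended the PAC model to quantum channels. A sample consists of a classical description of an input $x$, drawn from an unknown distribution $D$, and one copy of the output state $c^*(x)$. The error of a hypothesis $h$ is the average trace distance $\Delta(h,c^*)=\E_{x\sim D}\,\Delta_{tr}(h(x),c^*(x))$. Their main theorem is that, for $c^*\in C$, error $\eps$ can be reached with probability $1-\delta$ from
\[
O\left(\frac{\log^3|C|\,(\log|C|+\log(1/\delta))}{\eps^2}\right)
\]
samples. We lower this sample complexity, allow $c^*\notin C$, and make the learner private. Write $\eta=\min_{c\in C}\Delta(c,c^*)$, a number the learner does not know.

\begin{thm}\label{thm:main}
Let $C$ be a finite class of at least two quantum channels. Let $0<\eps,\alpha\le1$ and $0<\delta\le1/10$. There is an $\alpha$-private learner that uses
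\[
O\left(\left(\frac{\log|C|}{\eps^2}+\frac{\log|C|}{\alpha\eps}+\frac{\log^2|C|}{\eps}\right)\log\frac1\delta\right)
\]
samples and, for every distribution $D$ and every channel $c^*$, outputs $h\in C$ with
\[
\Delta(h,c^*)\le10\eta+\eps
\]
with probability at least $1-\delta$. For $\delta=1/10$, the factor $10$ in front of $\eta$ can be replaced by $3.01$.
\end{thm}

The case $\eta=0$, $\alpha=1$ improves the theorem of Chung and Lin. If $\min\{\alpha,\eps\}\le1/\log|C|$, the third term is dominated by the other two. At constant confidence we then recover \eqref{eq:classical}, so in this range private learning with quantum outputs costs no more than with classical outputs.

For example, circuits made of $s$ gates from a fixed finite set form a class with $\log|C|=O(s\log s)$. They can be learned privately from $\tilde O(s/\eps^2+s/(\alpha\eps)+s^2/\eps)$ samples, even if they are noisy or discard qubits.

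The theorem has three limitations. For constant $\alpha$ and $\eps$ it gives $O(\log^2|C|)$, which only equals the best earlier non-private dimension-free bound; we do not know whether a private learner needs the third term. The factor $\log(1/\delta)$ is multiplicative, and we claim optimality only at constant confidence. Finally, we make no claim about running time.

\subsection{Approximate State Discrimination and Related Problems}

When the channels ignore their inputs, the task is to approximate an unknown state by a member of a known set, given identical copies. This is \emph{approximate state discrimination}~\cite{CL}. When the state may lie outside the set, it is \emph{quantum hypothesis selection}~\cite{BO}. Theorem~\ref{thm:main} applies to both.

Both problems reduce to shadow tomography of the $|C|^2$ optimal tests between pairs of concepts. The best dimension-free bound we know of comes from this reduction and the shadow tomography theorem of Jeronimo, Huang and Liu~\cite{JHL} and of Grewal, Pelecanos, Spilecki, Tang and Wright~\cite{GPSTW}. That bound also covers channels on a finite input set, since a sample is then one copy of a fixed classical--quantum state. Table~\ref{tab} compares the results. In addition, the rate $O(\log|C|/\eps^2)$ is known for $d$-dimensional states, without privacy, when $\eps=O(1/d)$~\cite{PSW}. Our condition $\eps\le1/\log|C|$ does not involve $d$.

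\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Source & Samples & Allows $c^*\notin C$ & Private\\ \hline\hline
\cite{CL} & $O(\log^4N/\eps^2)$ & no & no\\ \hline
\cite{BO} (states) & $\tilde O(\log^3N/\eps^2)$ & yes & no\\ \hline
\cite{FQR} & $\tilde O(\log d\,\log^2N/\eps^5)$ & yes & no\\ \hline
via \cite{COPW} (states) & $O(\sqrt{\log d}\,\log N/\eps^3)$ & yes & no\\ \hline
via \cite{JHL,GPSTW} & $O(\log^2N/\eps^2)$ & yes & no\\ \hline
Theorem~\ref{thm:main} & $O(\log N/\eps^2+\log N/(\alpha\eps)+\log^2N/\eps)$ & yes & yes\\ \hline
\end{tabular}
\caption{Learning $N=|C|$ concepts with mixed outputs of dimension $d$, at constant confidence.}
\label{tab}
\end{table}

\subsection{Related Works}

The closest classical results are the private Occam's razor of Kasiviswanathan et al.~\cite{KLNRS} and the private hypothesis selection of Bun, Kamath, Steinke and Wu~\cite{BKSW}. Both use the exponential mechanism of McSherry and Talwar~\cite{MT}. Our score is a smoothed form of Yatracos's minimum distance criterion~\cite{Yat}, which Aden-Ali, Ashtiani and Kamath~\cite{AAK} combined with that mechanism.

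Differential privacy for quantum data was studied by Zhou and Ying~\cite{ZY} and by Aaronson and Rothblum~\cite{AR}, who related it to gentle measurement. We use the strong version in which privacy is required on all states. We are not aware of earlier work on private learning in the model of~\cite{CL}. The generic route would be to run a non-private learner on disjoint blocks and aggregate the answers privately~\cite{NRS}, which multiplies the sample size by about $\log|C|/\alpha$.

\subsection{Technical Overview}

The classical exponential mechanism gives each concept a weight $w_c$ that changes by a small factor when one sample changes. It outputs $c$ with probability $w_c/\sum_bw_b$. With quantum samples, the weights are operators that do not commute. One could normalize them as in the pretty good measurement, by conjugating with $(\sum_bw_b)^{-1/2}$. But operator inequalities between two such sums do not pass to the conjugated operators, so the privacy proof is lost.

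\paragraph{Normalizing by ratios.}
We write the classical probability as $(\sum_bw_b/w_c)^{-1}$ and replace each ratio by a matrix geometric mean. Only sums, inverses and geometric means then occur. These respect the operator order, which gives both privacy and a bound on the probability of a bad output. The resulting operators always sum to at most the identity, so they form a measurement once we add an outcome ``abort''. This inequality is an operator version of a fact about reciprocal matrices from the theory of pairwise comparisons~\cite{SM}. We prove it with the variational principle for parallel sums~\cite{AD}.

\paragraph{Preventing aborts.}
Suppose each of $n$ samples changes the weights by a factor $e^{O(\beta)}$. Non-commutativity then contributes $O(n\beta^2)$ to our bound on the abort probability. At the optimal non-private sample size, $n\beta^2$ is about $\log|C|$, which is too large. So, given a rough estimate $g$ of the target, we attach to each sample an ancilla in the complex conjugate state $\overline{g(x)}$. Conjugation reverses the sign of expected commutators, so the two contributions nearly cancel. Cancelling commutators with an ancilla goes back to Arthurs and Kelly~\cite{AK}, and conjugate states are used for learning in~\cite{KWM}. We never need the conjugate of the unknown state.

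\paragraph{Comparison with classical samples.}
The commutators vanish only approximately and only in expectation. To show that this suffices, we use Lindeberg's replacement method (see~\cite{Cha}). We exchange the quantum samples one at a time for classical random vectors, for which the normalization is exact. The total error is $O(n\beta^2(\Delta(g,c^*)+\beta))$, with no dependence on $|C|$ or on the dimension. The learner halves its error in stages, each stage supplying the estimate $g$ for the next.

\subsection{Lower Bounds and a Dimension for Private Learning}

Section~\ref{sec:lower} shows by standard arguments that both terms of \eqref{eq:classical} are necessary. A factor larger than $1$ in front of $\eta$ is also unavoidable in a dimension-free bound, by the agnostic lower bound of~\cite{CL}.

Chung and Lin ask for an analogue of the VC dimension for channels. Theorem~\ref{thm:main} supplies one for private learning. The representation dimension of Beimel, Nissim and Stemmer~\cite{BNS} extends to channels, and it determines the private sample complexity of every class up to polynomial factors and a constant factor in the accuracy (Theorem~\ref{thm:dim}).

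\section{Preliminary}

All Hilbert spaces are finite dimensional and all functions of the input are measurable. We write $\|\cdot\|$ for the operator norm and $\Delta_{tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The entrywise conjugate of $A$ in a fixed basis is $\overline A$. If $0\le A\le I$, then $|\tr[A(\rho-\sigma)]|\le\Delta_{tr}(\rho,\sigma)$. For the projector $A$ onto the positive eigenspaces of $\rho-\sigma$, we have $\tr[A(\rho-\sigma)]=\Delta_{tr}(\rho,\sigma)$.

\subsection{Matrix Geometric Mean}

For positive definite $A$ and $B$, let $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. We use the following standard facts~\cite[Chapter 4]{Bha}. Inversion reverses the operator order. The geometric mean is symmetric and increasing in each argument. For scalars $a,b,\lambda>0$,
\begin{equation}\label{eq:gm}
(aA)\#(bB)=\sqrt{ab}\,(A\#B),\qquad (A\#B)^{-1}=A^{-1}\#B^{-1},\qquad A\#B\le\tfrac12(\lambda A+\lambda^{-1}B).
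\end{equation}
Applying the identity $\frac2\pi\int_0^\infty(1+v^2a)^{-1}dv=a^{-1/2}$ to the matrix $A^{1/2}BA^{1/2}$ gives
\begin{equation}\label{eq:int}
A\#B^{-1}=\frac2\pi\int_0^\infty(A^{-1}+v^2B)^{-1}\,dv .
\end{equation}

\section{Problem Definitions}

\subsection{Learning Quantum Channels}

A concept $c$ assigns a state $c(x)$ on $\mathbb C^d$ to each classically described input $x$. A learner with $T$ samples reads $\vec x=(x_1,\dots,x_T)$, measures a state on $(\mathbb C^d)^{\otimes T}$, and outputs a channel $h$. It is \emph{proper} if $h\in C$ always. Accuracy is judged on independent inputs $x_t\sim D$ and the state $\bigotimes_tc^*(x_t)$. An $(\eps,\delta)$-PAC learner must achieve $\Delta(h,c^*)\le\eps$ with probability at least $1-\delta$, for every $D$ and every $c^*\in C$.

\subsection{Private Learning}

\begin{defn}[privacy]
A \emph{data set} is a pair $(\vec x,\omega)$, where $\omega$ is any state on $(\mathbb C^d)^{\otimes T}$. Two data sets are \emph{neighbors} if, for some $t$, their inputs agree outside position $t$ and their states agree after register $t$ is traced out. A learner is \emph{$\alpha$-private} if the probabilities of any set of outputs on two neighbors differ by a factor of at most $e^\alpha$.
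\end{defn}

We verify privacy through an operator condition. Call a measurement $\{G_o(\vec x)\}_o$ \emph{$\alpha$-stable} if for every position $t$ and outcome $o$ there is an operator $G'\ge0$ such that
\[
e^{-\alpha/2}G'\le G_o(\vec x)\le e^{\alpha/2}G',
\]
where $G'$ acts as the identity on register $t$ and depends only on the inputs other than $x_t$.

\begin{lem}[disjoint batches]\label{lem:batch}
Split the samples into fixed disjoint batches. Apply to each batch an $\alpha$-stable measurement, chosen according to the outcomes of the earlier batches. Then any function of the outcomes is $\alpha$-private.
\end{lem}
\begin{proof}
The operator of a sequence of outcomes is a tensor product of positive operators, one per batch. Sample $t$ enters only one factor. Replace that factor by its $G'$. The new operator has the same expectation on two data sets that are neighbors at $t$, and both original probabilities are within a factor $e^{\alpha/2}$ of this value. Now sum over sequences.
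\end{proof}

\section{An Exponential Mechanism for Non-commuting Scores}

Let $\cI=C\times C$, and let $W=(W_i)_{i\in\cI}$ be a family of positive definite operators on one space. One should think of $W_{cb}$ as the evidence against concept $c$ obtained by comparing it with concept $b$. Define
\begin{equation}\label{eq:mech}
M_c=\sum_{b\in C}W_{cb},\qquad L_{cb}=M_c\#M_b^{-1},\qquad E_c(W)=\Big(\sum_{b\in C}L_{cb}\Big)^{-1},\qquad F(W)=\sum_{c\in C}E_c(W).
\end{equation}

\begin{lem}[order properties]\label{lem:order}
The following hold.
\begin{enumerate}
\item $F(W)\le I$. If the space is one dimensional, then $F(W)=1$.
\item $E_c(W)\le\frac12(\lambda M_b+\lambda^{-1}W_{cb}^{-1})$ for all $b,c\in C$ and $\lambda>0$.
\item If $e^{-\theta}W_i'\le W_i\le e^{\theta}W_i'$ for all $i$, then $e^{-\theta}E_c(W')\le E_c(W)\le e^{\theta}E_c(W')$ for all $c$.
\end{enumerate}
\end{lem}
\begin{proof}
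By symmetry of the mean and \eqref{eq:gm}, $L_{cb}^{-1}=L_{bc}$. Put $X_b=E_bF^{-1}$, so that $\sum_bX_b=I$. For each $c$,
\[
0\le\sum_b(X_b-L_{cb}E_c)^\dagger L_{cb}^{-1}(X_b-L_{cb}E_c)=\sum_bX_b^\dagger L_{bc}X_b-E_c .
\]
Sum over $c$ and use $\sum_cL_{bc}=E_b^{-1}$. This gives
\[
F\le\sum_bX_b^\dagger E_b^{-1}X_b=F^{-1}\Big(\sum_bE_b\Big)F^{-1}=F^{-1},
\]
so $F\le I$. In dimension one, $E_c=M_c^{-1/2}/\sum_bM_b^{-1/2}$, and these numbers sum to $1$.

For the second claim, $E_c\le L_{cb}^{-1}=M_b\#M_c^{-1}\le M_b\#W_{cb}^{-1}$, and we apply \eqref{eq:gm}. For the third, the two-sided bound with factor $e^\theta$ passes in turn to $M_c$, to $M_b^{-1}$, to $L_{cb}$ and to $E_c$.
\end{proof}

Next we expand $F$ when one more register is added. The constants do not depend on $|C|$ or on any dimension.

\begin{lem}[second order expansion]\label{lem:taylor}
For every family $W$ there are operators $F_i$ and $F_{ij}$, for $i,j\in\cI$, with the following property. Let $(y_i)_{i\in\cI}$ be Hermitian operators on any further space, with $\|y_i\|\le u\le1/10$, and write $W\otimes e^y=(W_i\otimes e^{y_i})_i$. Then
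\begin{gather}
\Big\|\sum_{i,j}F_{ij}\otimes y_iy_j\Big\|\le25u^2,\label{eq:second}\\
\Big\|F(W\otimes e^y)-F(W)\otimes I-\sum_iF_i\otimes y_i-\sum_{i,j}F_{ij}\otimes y_iy_j\Big\|\le250u^3.\label{eq:third}
\end{gather}
\end{lem}
\begin{proof}
We may assume $u>0$. For $A$ positive definite and $B$ arbitrary, write $B\approx_rA$ if $B=A^{1/2}(I+X)A^{1/2}$ with $\|X\|\le r$. Equivalently,
\[
|\langle\phi,(B-A)\psi\rangle|\le r\,\|A^{1/2}\phi\|\,\|A^{1/2}\psi\|\qquad\text{for all }\phi,\psi .
\]
By Cauchy--Schwarz, this relation is preserved under sums and integrals with positive weights. If $r<1$, the Neumann series gives $B^{-1}\approx_{r/(1-r)}A^{-1}$.

For complex $z$, evaluate \eqref{eq:mech} on the family $W_i\otimes e^{zy_i}$, with $L_{cb}$ computed by the integral \eqref{eq:int}. Call the resulting sum $f(z)$. Then $f(0)=F(W)\otimes I$ and $f(1)=F(W\otimes e^y)$. Since $e^{1/5}-1<1/4$, we have $\|e^{zy_i}-I\|\le1/4$ on a neighborhood of the disc $|z|\le1/(5u)$. There we obtain, in order,
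\begin{gather*}
M_c(z)\approx_{1/4}M_c(0),\qquad M_c(z)^{-1}+v^2M_b(z)\approx_{1/3}M_c(0)^{-1}+v^2M_b(0),\\
L_{cb}(z)\approx_{1/2}L_{cb}(0),\qquad E_c(z)\approx_1E_c(0),\qquad f(z)\approx_1f(0).
\end{gather*}
In particular all the inverses exist. The integrands have norm $O(1/(1+v^2))$ uniformly in $z$, so $f$ is holomorphic. By Lemma~\ref{lem:order}, $\|f(z)-f(0)\|\le\|f(0)\|\le1$. Cauchy's estimate now bounds the $k$th Taylor coefficient of $f$ by $(5u)^k$ for $k\ge1$. So the second coefficient has norm at most $25u^2$, and the terms of order three and higher contribute at most $\sum_{k\ge3}(5u)^k\le250u^3$ at $z=1$.

It remains to see that the $k$th coefficient has the form
\[
\sum_{i_1,\dots,i_k}F_{i_1\dots i_k}\otimes y_{i_1}\cdots y_{i_k},
\]
with operators $F_{i_1\dots i_k}$ that depend only on $W$. Each series $W_i\otimes e^{zy_i}$ has coefficients of this form. The form is preserved under sums and products. It is therefore preserved under inversion, by the Neumann series around the constant term. It is also preserved under the integral over $v$, because each of the coefficient operators of the integrand is $O(1/(1+v^2))$.
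\end{proof}

To apply Lindeberg's method, we need a notion that covers both quantum samples and classical random vectors.

\begin{defn}[cells]
A \emph{cell} is a random pair $Y=(\tau,(y_i)_{i\in\cI})$ consisting of a state and bounded Hermitian operators on a fixed space. It has \emph{size} $u$ if $\|y_i\|\le u$ always. It is \emph{centered} if $\E\tr[\tau y_i]=0$ for all $i$. Its \emph{second moments} are $Q_{ij}(Y)=\E\tr[\tau y_iy_j]$. The \emph{value} of a list of independent cells $Y_t=(\tau_t,(y_{t,i})_i)$ is
\[
\E\tr\Big[\Big(\bigotimes_t\tau_t\Big)F(W)\Big],\qquad\text{where }W_i=\bigotimes_te^{y_{t,i}}.
\]
\end{defn}

The value does not depend on the order of the cells. It is unchanged if two cells are merged into one, with state $\tau\otimes\tau'$ and operators $y_i\otimes I+I\otimes y_i'$. When independent centered cells are merged, the result is centered, and sizes and second moments add. A one-dimensional cell is a real random vector, and a list of such cells has value $1$ by Lemma~\ref{lem:order}.

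Now condition on the randomness of all cells but one. Let $\omega$ and $W$ be the state and family formed by those cells, and put $q_{ij}=\tr[\omega F_{ij}]$. If the remaining cell $Y$ is centered and has size $u\le1/10$, the linear term in \eqref{eq:third} has mean zero. The conditional value $V$ therefore satisfies
\begin{equation}\label{eq:replace}
\Big|V-\tr[\omega F(W)]-\sum_{i,j}q_{ij}Q_{ij}(Y)\Big|\le250u^3 .
\end{equation}
Also, by \eqref{eq:second}, for every operator $X$ and all Hermitian $y_i$ of norm at most $u$,
\begin{equation}\label{eq:q}
\Big|\sum_{i,j}q_{ij}\tr[Xy_iy_j]\Big|\le25u^2\|X\|_1 .
\end{equation}

\begin{lem}[real second moments suffice]\label{lem:real}
Let $Y$ be a centered cell of size $u\le1/20$ whose second moments are real. A list consisting of a one-dimensional cell and $n$ independent copies of $Y$ has value at least $1-4500\,nu^3$.
\end{lem}
\begin{proof}
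Let $Y^{(k)}$ be $Y$ with its operators multiplied by $2^{-k}$. It has size $u_k=2^{-k}u$. Four independent copies of $Y^{(k+1)}$ merge into a centered cell of size $2u_k\le1/10$ with the same second moments as $Y^{(k)}$. By \eqref{eq:replace}, replacing one copy of $Y^{(k)}$ by these four changes the value by at most $250(1+8)u_k^3$. So for any $m$ we can pass from $n$ copies of $Y$ to $4^mn$ copies of $Y^{(m)}$, changing the value by at most
\[
\sum_{k\ge0}4^kn\cdot2250\,u_k^3=4500\,nu^3 .
\]

The matrix $Q=Q(Y)$ is positive semidefinite and real. Let $Z=Q^{1/2}\xi$, with $\xi$ uniform in $\{\pm1\}^{\cI}$. This is a centered one-dimensional cell with second moments $Q$ and some finite size $B$. For $m$ large enough that $2^{-m}B\le1/10$, replace each copy of $Y^{(m)}$ by an independent copy of $2^{-m}Z$. By \eqref{eq:replace}, the value changes by at most $250\,n\,2^{-m}(u^3+B^3)$ in total. All cells are now one dimensional, so the value is $1$. Let $m\to\infty$.
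\end{proof}

\section{Privately PAC Learning Quantum Channels with Mixed State Output}

Put $N=|C|$. For $(c,b)\in\cI$, let $A_{cb}(x)$ be the projector onto the positive eigenspaces of $b(x)-c(x)$. The following sub-algorithm tries to improve a current estimate $g$.

\begin{alg}[selection sub-algorithm]\label{alg:select}
The parameters are $g\in C$, an integer $n\ge1$ and $0<\beta\le1/60$.
\begin{enumerate}
\item Take $n$ samples. Next to sample $t$, prepare an ancilla in the state $\overline{g(x_t)}$.
\item For each $(c,b)\in\cI$, writing $A=A_{cb}(x)$, define on one sample and its ancilla
\[
H_{cb}(x)=\big(A-\tr[A\,c(x)]I\big)\otimes I+I\otimes\big(\overline A-\tr[A\,g(x)]I\big).
\]
Let $W_{cb}=\bigotimes_{t=1}^n\exp(\beta H_{cb}(x_t))$.
\item Perform the measurement in which the outcome $c\in C$ has operator $\frac12E_c(W)$ and the outcome ``abort'' has operator $I-\frac12F(W)$.
\end{enumerate}
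\end{alg}

This is a valid measurement by Lemma~\ref{lem:order}. The factor $\frac12$ serves to make the abort outcome private. Note that $\|H_{cb}(x)\|\le2$. Sample and ancilla together are in the state $\tau(x)=c^*(x)\otimes\overline{g(x)}$. The ancilla term of $H_{cb}$ has mean zero, so
\begin{equation}\label{eq:mean}
\mu_{cb}:=\E_x\tr[\tau(x)H_{cb}(x)]=\E_x\tr\big[A_{cb}(x)\,(c^*(x)-c(x))\big].
\end{equation}

\begin{lem}[privacy]\label{lem:private}
The measurement that Algorithm~\ref{alg:select} performs on its samples is $4\beta$-stable.
\end{lem}
\begin{proof}
Fix $t$, and let $W'$ be $W$ with each $t$th tensor factor replaced by the identity. The operators $E_c'=E_c(W')$ and $F'=F(W')$ do not depend on $x_t$, and they act as the identity on sample $t$ and its ancilla. By Lemma~\ref{lem:order},
\[
e^{-2\beta}E_c'\le E_c\le e^{2\beta}E_c' .
\]
Summing over $c$ gives $F'-F\le(1-e^{-2\beta})F'\le2\beta I$. Since $I-\frac12F'\ge\frac12I$,
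\[
I-\tfrac12F\le I-\tfrac12F'+\beta I\le e^{2\beta}\big(I-\tfrac12F'\big).
\]
The same argument applies with $F$ and $F'$ exchanged. Taking the partial expectation in the ancilla states preserves all these inequalities. The primed operators remain independent of $x_t$, because they act as the identity on ancilla $t$.
\end{proof}

\begin{lem}[bad outputs are rare]\label{lem:sound}
Let $\gamma\ge16\beta$. For every $g$, the probability that Algorithm~\ref{alg:select} returns a concept $c$ with $\Delta(c,c^*)>3\eta+\gamma$ is at most $N^{3/2}e^{-n\beta\gamma/4}$.
\end{lem}
\begin{proof}
Choose $b\in C$ with $\Delta(b,c^*)=\eta$, and fix $c$ with $\Delta(c,c^*)>3\eta+\gamma$. By \eqref{eq:mean}, $\mu_{bc'}\le\eta$ for every $c'\in C$. Writing $c^*-c=(b-c)+(c^*-b)$, we also get
\[
\mu_{cb}\ge\Delta(c,b)-\eta\ge\Delta(c,c^*)-2\eta>\eta+\gamma .
\]
Let $\langle\cdot\rangle$ denote expectation over the inputs and the state $\bigotimes_t\tau(x_t)$. Since $e^a\le1+a+a^2$ for $|a|\le1$, independence gives $\langle W_i^{\pm1}\rangle\le\exp(n(\pm\beta\mu_i+4\beta^2))$. Hence
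\[
\langle M_b\rangle\le Ne^{n(\beta\eta+4\beta^2)},\qquad\langle W_{cb}^{-1}\rangle\le e^{n(-\beta(\eta+\gamma)+4\beta^2)} .
\]
Take expectations in the second claim of Lemma~\ref{lem:order} and optimize $\lambda$. This gives
\[
\langle E_c\rangle\le\sqrt{\langle M_b\rangle\langle W_{cb}^{-1}\rangle}\le\sqrt N\,e^{-n\beta(\gamma-8\beta)/2}\le\sqrt N\,e^{-n\beta\gamma/4}.
\]
Finally, sum over $c$.
\end{proof}

\begin{lem}[a good estimate limits aborts]\label{lem:complete}
Let $r=\Delta(g,c^*)$ and $\kappa=135000$. Algorithm~\ref{alg:select} returns a concept with probability at least $\frac12\big(1-\kappa n\beta^2(r+\beta)\big)$.
\end{lem}
\begin{proof}
Let $\tau'(x)=g(x)\otimes\overline{g(x)}$ and $\mu_i'=\E_x\tr[\tau'(x)H_i(x)]$. Formula \eqref{eq:mean} holds for $\mu'$ with $g$ in place of $c^*$. So $|\mu_i|\le1$, $|\mu_i'|\le1$ and $|\mu_i-\mu_i'|\le r$. With $x\sim D$, define two centered cells of size $3\beta\le1/20$:
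\begin{align*}
Y&=(\tau(x),(y_i)_i), & y_i&=\beta(H_i(x)-\mu_iI),\\
Y'&=(\tau'(x),(y_i')_i), & y_i'&=\beta(H_i(x)-\mu_i'I).
\end{align*}
The probability of returning a concept is half the value of the list made of the constant one-dimensional cell $(n\beta\mu_i)_i$ and $n$ copies of $Y$.

We first replace the copies of $Y$ by copies of $Y'$, one at a time. Put $\nu_i=\beta(\mu_i-\mu_i')$. Then $y_i=y_i'-\nu_iI$ and $\E\tr[\tau y_i']=\nu_i$, so
\[
Q_{ij}(Y)-Q_{ij}(Y')=\E_x\tr\big[(\tau(x)-\tau'(x))\,y_i'y_j'\big]-\nu_i\nu_j .
\]
We have $\E_x\|\tau(x)-\tau'(x)\|_1=2r$ and $|\nu_i|\le\beta r$. Applying \eqref{eq:q} to both terms, the second in dimension one, gives
\[
\Big|\sum_{i,j}q_{ij}\big(Q_{ij}(Y)-Q_{ij}(Y')\big)\Big|\le450\beta^2r+25\beta^2r^2\le475\beta^2r .
\]
By \eqref{eq:replace}, the $n$ replacements change the value by at most $475n\beta^2r+500n(3\beta)^3$.

Next we check that $Y'$ has real second moments. For every $x$,
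\[
\tr\big(\tau'(x)[H_i(x),H_j(x)]\big)=\tr\big(g(x)[A_i(x),A_j(x)]\big)+\overline{\tr\big(g(x)[A_i(x),A_j(x)]\big)}=0,
\]
because the expectation of a commutator of Hermitian operators is purely imaginary. Thus $Q(Y')$ is symmetric as well as Hermitian, so it is real. By Lemma~\ref{lem:real}, the new list has value at least $1-4500n(3\beta)^3$. The original list therefore has value at least $1-475n\beta^2r-135000\,n\beta^3$.
\end{proof}

The main algorithm runs the sub-algorithm at decreasing scales. Let $J=\lceil\log_2(1/\eps)\rceil$. For $s=0,\dots,J$, put
\begin{gather*}
\gamma_s=2^s\eps,\qquad k_s=4(s+6),\qquad\ell_s=\ln\big(N^{3/2}k_s2^{s+6}\big),\\
\beta_s=\min\left\{\frac\alpha4,\ \frac{\gamma_s}{120},\ \frac1{10^4\kappa\ell_s}\right\},\qquad n_s=\left\lceil\frac{4\ell_s}{\beta_s\gamma_s}\right\rceil .
\end{gather*}
Since $1\le\gamma_J<2$, every $\beta_s$ is at most $1/60$.

\begin{alg}[private learner]\label{alg:main}
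Start with a fixed $g\in C$. For $s=J,J-1,\dots,0$, repeat the following $k_s$ times: run Algorithm~\ref{alg:select} with parameters $(g,n_s,\beta_s)$ on fresh samples, and if it returns a concept, replace $g$ by that concept. At the end, output $g$.
\end{alg}

\begin{thm}[Theorem~\ref{thm:main} at constant confidence]\label{thm:const}
Algorithm~\ref{alg:main} is $\alpha$-private and uses
\[
O\left(\frac{\log N}{\eps}\Big(\frac1\eps+\frac1\alpha+\log N\Big)\right)
\]
samples. With probability at least $9/10$, its output $h$ satisfies $\Delta(h,c^*)\le3.01\eta+\eps$.
\end{thm}
\begin{proof}
Privacy follows from Lemmas~\ref{lem:batch} and~\ref{lem:private}, since $4\beta_s\le\alpha$. We have $\ell_s=O((s+1)\log N)$, so
\[
k_sn_s=O\left(\frac{(s+1)^3}{2^s}\cdot\frac{\log N}{\eps}\Big(\frac1\eps+\frac1\alpha+\log N\Big)\right).
\]
Summing over $s$ gives the sample bound.

Say that stage $s$ \emph{fails} if either of the following happens.
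\begin{enumerate}
\item[(a)] One of its calls returns a concept at distance more than $3\eta+\gamma_s$ from $c^*$.
\item[(b)] It starts with $\Delta(g,c^*)\le602\gamma_s$ and all of its calls abort.
\end{enumerate}
By Lemma~\ref{lem:sound}, event (a) has probability at most $k_sN^{3/2}e^{-\ell_s}=2^{-s-6}$. For (b), note that $n_s\le8\ell_s/(\beta_s\gamma_s)$. So if $r\le602\gamma_s$, then
\[
\kappa n_s\beta_s^2(r+\beta_s)\le8\cdot603\,\kappa\ell_s\beta_s\le\tfrac12 .
\]
An abort leaves $g$ unchanged, and each call uses fresh samples. By Lemma~\ref{lem:complete}, event (b) has probability at most $(3/4)^{k_s}\le2^{-s-6}$. Hence some stage fails with probability at most $\sum_s2^{-s-5}\le1/16$. Assume that none does.

Let $s_0$ be the least $s\ge0$ with $\gamma_s\ge\eta/200$. Then $s_0\le J$ and $\gamma_{s_0}\le\max\{\eps,\eta/100\}$. We show by downward induction that every stage $s\ge s_0$ ends with $\Delta(g,c^*)\le3\eta+\gamma_s$. Stage $J$ starts with $\Delta(g,c^*)\le1\le\gamma_J$. A stage with $s_0\le s<J$ starts with $\Delta(g,c^*)\le3\eta+2\gamma_s\le602\gamma_s$. In both cases some call returns a concept, since (b) does not occur. Every returned concept meets the bound, since (a) does not occur.

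A stage $s<s_0$ either keeps $g$ or replaces it by a concept within $3\eta+\gamma_s$ of $c^*$. So the final error is at most $3\eta+\gamma_{s_0}\le3.01\eta+\eps$.
\end{proof}

Higher confidence follows from a private version of the usual median argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with accuracy $\eps/6$ on $k=O(\log(1/\delta))$ disjoint sets of samples, with $k$ odd. Call the outputs $c_1,\dots,c_k$. Say that an output is \emph{good} if it is within $r=3.01\eta+\eps/6$ of $c^*$. By Hoeffding's inequality, more than half are good with probability at least $1-\delta/3$.

Take $m$ further samples and keep only their inputs. Let $\hat\Delta$ be the average trace distance on these inputs, and let $z_a$ be the median of $\hat\Delta(c_a,c_1),\dots,\hat\Delta(c_a,c_k)$. Choose $a$ with probability proportional to $\exp(-\alpha mz_a/4)$, and output $c_a$. Replacing one input by a fixed input changes each $z_a$ by at most $1/m$, and so changes each probability by a factor of at most $e^{\alpha/2}$. This step is therefore $\alpha$-stable, and the whole learner is $\alpha$-private by Lemma~\ref{lem:batch}.

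Choose $m=O\big((\eps^{-2}+(\alpha\eps)^{-1})\log(k/\delta)\big)$ large enough. By Hoeffding's inequality, all $k^2$ empirical distances are within $\eps/6$ of the true ones, except with probability $\delta/3$. The chosen score exceeds the smallest score by more than $\eps/6$ with probability at most $ke^{-\alpha m\eps/24}\le\delta/3$.

Outside these three failure events, a good output has score at most $2r+\eps/6$, so the chosen one has score at most $2r+\eps/3$. It is then within true distance $2r+\eps/2$ of more than half of the outputs, and one of those is good. Its error is at most $3r+\eps/2\le10\eta+\eps$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Finite Classes}

The next bound is classical (compare~\cite{BKSW}). We include the proof to make the optimality claim self-contained.

\begin{thm}\label{thm:lower}
Let $N\ge4$, $0<\eps\le1/10$ and $0<\alpha\le1$. There is a class of $N$ constant channels with diagonal outputs for which every $\alpha$-private $(\eps,1/10)$-PAC learner needs
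\[
T=\Omega\left(\frac{\log N}{\eps^2}+\frac{\log N}{\alpha\eps}\right)
\]
samples.
\end{thm}
\begin{proof}
It suffices to give one class for each term. Let $D$ be a point mass.

For the first term, choose $N$ vectors $v\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$, which is possible for large $m$. Consider the distributions $p_v(a,z)=(1+10\eps zv_a)/(2m)$ on $\{1,\dots,m\}\times\{\pm1\}$. Their pairwise distances are at least $2.5\eps$, so a successful learner identifies $v$. Each has relative entropy at most $100\eps^2$ from the uniform distribution. Fano's inequality gives $100\eps^2T\ge0.9\ln N-\ln2$.

For the second term, take $\rho_a=(1-3\eps)|0\rangle\langle0|+3\eps|a\rangle\langle a|$ for $a=1,\dots,N$. The state $\rho_a^{\otimes T}$ is a mixture of basis strings. By Markov's inequality, the string has at most $12\eps T$ nonzero symbols with probability at least $3/4$. So on some such string, the output is within $\eps$ of $\rho_a$ with probability at least $1/2$. Change the nonzero symbols to zero one at a time. By privacy, the same event has probability at least $\frac12e^{-12\alpha\eps T}$ on the all-zero string. These $N$ events are disjoint, so $12\alpha\eps T\ge\ln(N/2)$.
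\end{proof}

For the parameters of Theorem~\ref{thm:lower} with $\min\{\alpha,\eps\}\le1/\log N$, Theorems~\ref{thm:const} and~\ref{thm:lower} thus show that the worst-case private sample complexity of $N$ channels is
\[
\Theta\left(\frac{\log N}{\eps^2}+\frac{\log N}{\alpha\eps}\right).
\]
The same holds for approximate state discrimination.

\subsection{Arbitrary Classes}

Now let $C$ be any class of channels, and allow improper learners. The following definition, and the argument after it, are adapted from the Boolean case in~\cite{BNS}.

\begin{defn}[representation dimension]
Let $R_\eps(C)=\ln m$, where $m\ge2$ is the least integer with the following property. There is a random list of $m$ channels that, for every $c\in C$ and every $D$, contains a channel within distance $\eps$ of $c$ with probability at least $3/4$. If there is no such $m$, put $R_\eps(C)=\infty$.
\end{defn}

\begin{thm}\label{thm:dim}
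Let $T_\alpha(\eps)$ be the least number of samples used by an $\alpha$-private $(\eps,1/3)$-PAC learner for $C$. For $0<\eps,\alpha\le1$ and $R=R_\eps(C)$,
\[
T_\alpha(\eps)\ge\frac{R-\ln4}{\alpha},\qquad T_\alpha(5\eps)=O\left(\frac R\eps\Big(\frac1\eps+\frac1\alpha+R\Big)\right).
\]
\end{thm}
\begin{proof}
Take a private learner with $T$ samples and run it on one fixed data set whose state is a product state. Any other such data set is reached from this one by $T$ changes of a single sample. So for every $c\in C$ and every $D$, the output is within $\eps$ of $c$ with probability at least $\frac23e^{-\alpha T}$. A list of $\lceil3e^{\alpha T}\rceil\le4e^{\alpha T}$ independent outputs contains such a channel with probability at least $1-e^{-2}>3/4$. Hence $R\le\alpha T+\ln4$.

Conversely, draw the random list without looking at the data, and run Algorithm~\ref{alg:main} with the list as its concept class. This learner is $\alpha$-private. With probability at least $3/4$ the list has $\eta\le\eps$. By Theorem~\ref{thm:const}, the error is at most $4.01\eps$ with probability at least $\frac34\cdot\frac9{10}>\frac23$.
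\end{proof}

\end{document}
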